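# Infinite divisibility of finite-valued PLQ noise models for Kalman smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalman smoothers with a piecewise linear quadratic (PLQ) penalty $\rho$ are MAP estimators for noise with density proportional to $e^{-\rho}$. If the model comes from sampling a linear system driven by a Lévy process, its process noise must be infinitely divisible. We study which finite-valued, convex, coercive PLQ penalties meet this requirement.

In one variable, such a penalty is either quadratic or Lipschitz with exactly one kink. Every shape of the second kind occurs once its smooth part is scaled down, which gives an infinite-dimensional family of examples. In several variables we reduce the problem completely to the scalar case: the examples are exactly those built from scalar ones by direct sums, affine changes of variables and one branching operation. Consequently, differentiable examples are quadratic, even examples are separable in suitable coordinates, and piecewise linear examples are given by an explicit formula indexed by a forest.

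## 1. Introduction

Let a continuous-time system be observed at times $t_1<\dots<t_N$:

$$dx(t)=\Gamma x(t)\,dt+d\Lambda(t),\qquad z_k=H_kx(t_k)+v_k. \tag{1.1}$$

Here $\Lambda$ is a Lévy process in $\mathbb R^n$, so the state may diffuse and jump. The samples $x_k=x(t_k)$ satisfy

$$x_k=G_kx_{k-1}+w_k,\qquad G_k=e^{\Gamma(t_k-t_{k-1})},\qquad w_k=\int_{t_{k-1}}^{t_k}e^{\Gamma(t_k-t)}\,d\Lambda(t). \tag{1.2}$$

Aravkin, Burke and Pillonetto (2011, 2013) study the discrete-time recursion in (1.2) with noise densities proportional to $e^{-\rho}$, where

$$\rho(y)=\sup_{w\in U}\Big\{\langle w,b+By\rangle-\tfrac12\langle w,Mw\rangle\Big\}, \tag{1.3}$$

$U$ is polyhedral, $M$ is positive semidefinite and $B$ is injective. They show that coercivity makes $e^{-\rho}$ integrable. They also show that each interior point iteration for the MAP smoother takes time linear in $N$ if $\mathrm{Null}(M)\cap U^\infty=\{0\}$, where $U^\infty$ is the horizon cone. This condition makes $\rho$ finite-valued.

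The Gaussian smoother has a further property: its noise model arises exactly by sampling (1.1). We ask how far this property extends to the PLQ framework. The question amounts to deciding which PLQ densities are infinitely divisible.

Infinite divisibility was used as an admissibility condition for MAP regularizers by Bostan et al. (2013). The Gaussian and asymmetric Laplace laws are the familiar PLQ examples (Kotz et al., 2001). Classical tests based on tails (Ruegg, 1970) or on zeros of the characteristic function exclude individual scalar densities; see Steutel and van Harn (2004). Yamazato (1982) and Hansen (1988) give conditions on a Lévy measure that make a density on a half-line log-concave. We know of no earlier classification for PLQ densities, even for $e^{-\|y\|}$ with a polyhedral norm.

Our main result, Theorem 2.6, describes all infinitely divisible finite-valued PLQ models in terms of the scalar ones. Its proof shows that the jumps are confined to finitely many lines, and that these lines are arranged like the edges of a forest. Theorem 2.3 determines the possible scalar shapes. For example, the Huber density is not infinitely divisible, but the density of the $\ell_1$ penalty plus one sixth of the Huber penalty is.

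Section 2 states the classification and Section 3 applies it to smoothing. The longer proofs are in the Appendix.

## 2. Infinitely Divisible PLQ Penalties and Densities

### 2.1 Preliminaries

- (PLQ) A function is PLQ if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. The functions (1.3) are convex and PLQ.
- (Penalty) Throughout, a *penalty* is a finite-valued, convex, coercive PLQ function on $\mathbb R^n$, taken up to an additive constant. Its *law* has density $p\propto e^{-\rho}$. A *kink* is a point where it is not differentiable.
- (Infinite divisibility) A law is infinitely divisible (ID) if it is a $k$-fold convolution power for every $k$. Its Lévy measure is denoted by $\nu$.
- (Direct sum) The direct sum of $\rho_1$ and $\rho_2$ is $(y_1,y_2)\mapsto\rho_1(y_1)+\rho_2(y_2)$.

We write $z_\pm=\max(\pm z,0)$.

### 2.2 Divisible penalties

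**Definition 2.1.** A penalty is *divisible* if its law is ID. ■

If $T$ is a standard exponential variable and $u\ne0$, the Lévy measure $\nu_u$ of $Tu$ has density $e^{-r}/r$ along the ray $\{ru:r>0\}$.

**Definition 2.2.** A vector $u\neq0$ is *admissible* for a divisible penalty if $\nu\ge\nu_u$. Equivalently, its law is that of $Y+Tu$, with $Y$ ID and independent of $T$. ■

**Theorem 2.3** (Scalar penalties).

(a) A divisible penalty on $\mathbb R$ is either quadratic, or Lipschitz with exactly one kink.

(b) Let $a,b>0$, and let $g$ be convex, differentiable, Lipschitz and PLQ on $\mathbb R$. For all sufficiently small $\varepsilon\ge0$, the penalty $ay_++by_-+\varepsilon g(y)$ is divisible and has admissible vectors of both signs.

(c) Let $h$ be the Huber penalty with threshold $1$. For $0\le\varepsilon\le1/6$, the penalty $|y|+\varepsilon h(y)$ is divisible and $\pm1/2$ are admissible. ■

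**Remark 2.4** (scalar examples). Part (a) excludes the Huber penalty, which has no kink, the Vapnik penalty, which has two, and the elastic net, which is not Lipschitz. Up to translation, every Lipschitz penalty with one kink is $ay_++by_-+g$ with $a,b,g$ as in (b). Some smallness assumption in (b) is necessary: ID laws are closed under weak limits, so $\delta|y|+h(y)$ is not divisible for small $\delta$. ■

Direct sums and invertible affine changes of variables preserve divisibility. There is one more operation.

**Proposition 2.5** (Branching). Let $\rho$ be a divisible penalty on $\mathbb R^n$, let $u$ be admissible, and let $0<\lambda<1$. Then

$$\rho^{u,\lambda}(y,z)=\rho(y-z_+u)+\lambda z_++(1-\lambda)z_- \tag{2.1}$$

is a divisible penalty on $\mathbb R^{n+1}$.

**Proof:** Let $T_1,T_2$ be independent exponentials with rates $\lambda$ and $1-\lambda$. It is classical that $T=\min(T_1,T_2)$ is standard exponential and independent of $Z=T_1-T_2$ (see Ferguson, 1964). Let $X=Y+Tu$ have the law of $\rho$, with $Y$ ID and independent of $(T_1,T_2)$. Then $\exp(-\rho^{u,\lambda})$ is proportional to the density of the ID vector

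$$(X+Z_+u,\,Z)=(Y,0)+T_1(u,1)+T_2(0,-1). \tag{2.2}$$

The function (2.1) is PLQ and coercive. To check convexity, note that $\mathbb Ee^{\langle s,X\rangle}<\infty$ on the interior of $\operatorname{dom}\rho^*$, which forces $\langle s,u\rangle<1$ there. All subgradients of $\rho$ therefore satisfy $\langle s,u\rangle\le1$. Thus the convex function $\rho(y-tu)+t$ is nondecreasing in $t$, and

$$\rho^{u,\lambda}(y,z)=[\rho(y-z_+u)+z_+]-(1-\lambda)z$$

is convex. ■

**Theorem 2.6** (Classification). A finite-valued, convex, coercive PLQ function on $\mathbb R^n$ is divisible if and only if it is obtained from divisible scalar penalties by finitely many direct sums, invertible affine changes of variables and branchings (2.1). ■

**Corollary 2.7.** Let $\rho$ be a divisible penalty on $\mathbb R^n$.

1. If $\rho$ is differentiable, it is quadratic.
2. If $\rho$ is even, it is a direct sum of scalar penalties in suitable linear coordinates.
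3. If $\rho$ is a polyhedral norm, then $\rho(y)=\|Cy\|_1$ for an invertible square matrix $C$.

**Proof:** A branching has a kink at $(y^*,0)$, where $y^*$ minimizes the penalty being branched. By (2.2), its Lévy measure off $\{z=0\}$ lives on two rays that are not opposite, so it is not symmetric. Both properties survive direct sums and affine changes. Hence no branching occurs in any of the three cases. This proves 2. Theorem 2.3(a) then gives 1, and homogeneity gives 3. ■

For example, $\|y\|_\infty$ with $n\ge3$ and $|y_1|+|y_2|+|y_1-y_2|$ are not divisible.

For piecewise linear penalties the classification is fully explicit. A family of sets is *laminar* if any two members are nested or disjoint.

**Corollary 2.8.** A piecewise linear penalty is divisible if and only if, after an invertible affine change of variables, it has the form

$$\rho(y)=\sum_{a\in I}\alpha_ay_a-\sum_{A\in\mathcal A}c_A\min_{a\in A}y_a . \tag{2.3}$$

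Here $\mathcal A$ is a laminar family of sets of size at least two covering a finite set $I$, and all $\alpha_a,c_A$ are positive. The number

$$\alpha_A=\sum_{a\in A}\alpha_a-\sum_{B\in\mathcal A,\ B\subseteq A}c_B$$

must be zero for maximal $A\in\mathcal A$ and positive for the other members. The variable $y$ ranges over $\mathbb R^I$ modulo the indicator vectors of the maximal sets. ■

Formula (2.3) is a one-sided relative of the tree-structured sparsity penalties studied by Jenatton et al. (2011).

## 3. Kalman Smoothing of Sampled Systems

**Proposition 3.1.** The law of a penalty $\rho$ is the law of $w_k$ in (1.2), for some $\Gamma$ and $\Lambda$, if and only if $\rho$ is one of the penalties in Theorem 2.6. Each of these has a representation (1.3) with $\mathrm{Null}(M)\cap U^\infty=\{0\}$.

**Proof:** The integral in (1.2) is a weak limit of sums of independent ID vectors, so it is ID. Conversely, with $\Gamma=0$ every ID law is the law of an increment of some Lévy process.

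Quadratics have the required representation. A Lipschitz scalar penalty with one kink is the sum of a translated support function of an interval and finitely many terms $\sup_{0\le w\le\kappa}\{w(y-y_0)-\frac12Mw^2\}$, so $U$ can be taken bounded. Direct sums and affine changes preserve the representation and the condition on $U^\infty$.

For a branching, every maximizer $w$ in (1.3) has $B^Tw\in\partial\rho(y)$, so $\langle w,Bu\rangle\le1$. Therefore

$$\rho^{u,\lambda}(y,z)=\sup_{w\in U,\ \lambda-1\le\omega\le\lambda-\langle w,Bu\rangle}\Big\{\langle w,b+By\rangle+\omega z-\tfrac12\langle w,Mw\rangle\Big\}.$$

A horizon direction with $w=0$ also has $\omega=0$, so the condition is preserved. ■

Thus all these penalties are covered by the interior point framework of Aravkin et al. (2011). For random walks, however, a non-Gaussian model can be exact at only one sampling interval.

**Theorem 3.2.** If $\Lambda(t)$ and $\Lambda(t')$ both have laws of finite-valued PLQ penalties, with $0<t<t'$, then $\Lambda$ is a Brownian motion with drift. ■

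## 4. Conclusions

Coercivity is enough to interpret a PLQ smoother statistically in discrete time. An interpretation through (1.1) is much more restrictive. Among finite-valued process penalties it allows no differentiable choice except the quadratic, and it makes even penalties separable in suitable coordinates. It does allow infinitely many non-Gaussian shapes, and asymmetric couplings produced by branching.

These restrictions concern process noise only. We have not treated penalties that take the value $+\infty$. In one variable we have determined the possible shapes, but not the exact range of $\varepsilon$ in Theorem 2.3(b).

## Appendix

### Preliminaries

Let $X$ have the law of a penalty $\rho$. The conjugate $\rho^*$ is PLQ (Rockafellar and Wets, 1998, Theorem 11.14), so $S=\operatorname{dom}\rho^*$ is a polyhedron. The transform $L(s)=\mathbb Ee^{\langle s,X\rangle}$ is finite exactly when $\rho-\langle s,\cdot\rangle$ is coercive, that is, on $\operatorname{int}S\ni0$. The penalty is Lipschitz exactly when $S$ is bounded. To *tilt* a law by $s$ is to multiply it by $e^{\langle s,y\rangle}$ and normalize.

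We use the following classical facts.

- **(F1)** If an ID law has a finite transform near $0$, then for $\operatorname{Re}s$ in the interior of the domain of $L$,
$$\log L(s)=\langle\gamma,s\rangle+\tfrac12\langle s,\Sigma s\rangle+\int\big(e^{\langle s,y\rangle}-1-\langle s,y\rangle\big)\,\nu(dy).$$
Its tilts are ID, with Lévy measures $e^{\langle s,y\rangle}\nu$. If $\Sigma=0$, then $\log|L(s+it)|=o(|t|^2)$ (Sato, 1999, §§8, 25).
- **(F2)** A bounded ID variable is constant. If the support of a scalar ID law has minimum $0$, then $\log L(\tau)=\int_0^\infty(e^{\tau y}-1)\,\nu(dy)$ (Sato, 1999, §24).
- **(F3)** (Pringsheim) A finite abscissa of convergence of the Laplace transform of a positive measure is a singular point of that transform (Widder, 1941).
- **(F4)** (Titchmarsh) For nonzero distributions on $\mathbb R$ with supports bounded below, the minima of the supports add under convolution. The same holds for maxima (Hörmander, 1990, §4.3).
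- **(F5)** (Paley–Wiener–Schwartz) The Laplace transforms of compactly supported distributions are the entire functions of exponential type with polynomial growth for imaginary arguments. In one variable, the nonzero zeros $\zeta$ of such a function, if it is not identically zero, number $O(R)$ in $|\zeta|\le R$ and satisfy $\sum|\operatorname{Re}(1/\zeta)|<\infty$. By Lindelöf's theorem, the genus-one canonical product over any conjugation-invariant subfamily of them has exponential type (Boas, 1954, Chapters 2 and 6).

**Lemma A.1** (Gaussian factors). Let $\rho$ be divisible. If $\Sigma\ne0$, then after an affine change $\rho$ is the direct sum of a scalar quadratic and a divisible penalty on $\mathbb R^{n-1}$. If $\Sigma=0$, then $\rho$ is Lipschitz.

**Proof:** If $\Sigma\neq0$, choose coordinates $(t,y')$ in which $X$ has an independent Gaussian summand along the $t$ axis. For almost every $y'$ the conditional density of $t$ is analytic, so $\rho(\cdot,y')$ is a single quadratic. By continuity,

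$$\rho(t,y')=\alpha(y')t^2+\beta(y')t+\gamma(y')$$

everywhere. The function $\alpha=\lim_{t\to\infty}\rho/t^2$ is convex and bounded, hence constant, and it is positive by coercivity. Both $\pm\beta=\lim_{t\to\pm\infty}(\rho-\alpha t^2)/|t|$ are convex, so $\beta$ is affine. Completing the square gives the direct sum. The second summand is divisible because its law is a marginal of $X$.

Now suppose $S$ has a recession direction $d\neq0$. Since $\rho$ is finite, $\rho^*$ is superlinear, so $\rho^*(\tau d)\asymp\tau^2$ as $\tau\to\infty$. Integrating over the points $(y+z)/2$ with $|z|\le1$, using convexity, and optimizing in $y$ gives

$$\log L(s)\ge\tfrac12\rho^*(s)-C(1+|s|).$$

Fenchel's inequality at the points $\tau d+z$, with $|z|\le\delta$ small, gives $\rho(y)-\tau\langle d,y\rangle\ge\delta|y|-C(1+\tau^2)$. Hence $\log L(\tau d)\asymp\tau^2$.

Any mass of $\nu$ on $\{\langle d,y\rangle>0\}$ would make (F1) grow exponentially in $\tau$. Without such mass the integral in (F1) is $o(\tau^2)$, by dominated convergence. Thus $\langle d,\Sigma d\rangle>0$. ■

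Let $\mathcal C_n$ be the class of laws of Lipschitz divisible penalties on $\mathbb R^n$. By Lemma A.1 they have $\Sigma=0$.

### Proof of Theorem 2.3

Part (a) follows from Lemma A.1 and the next lemma.

**Lemma A.2.** The penalty of a law in $\mathcal C_1$ has exactly one kink, and its characteristic function satisfies $|\varphi(t)|\asymp(1+t^2)^{-1}$. If the law is that of a difference of independent ID variables whose supports have minimum $0$, the kink is at $0$.

**Proof:** Let $k\in\{1,2\}$ be the least order for which $p^{(k)}$ has jumps. Let these be $J_j\neq0$ at points $y_j$, and put $P(t)=\sum J_je^{ity_j}$. Integration by parts gives

$$\varphi^{(l)}(t)=(-it)^{-k-1}\big(P^{(l)}(t)+O(1/|t|)\big),\qquad l=0,1,2. \tag{A.1}$$

Let $m=y^2\nu$, a finite measure with Fourier transform $\hat m$. By (F1), $\varphi\varphi''-\varphi'^2+\varphi^2\hat m=0$. Hence $PP''-P'^2+P^2\hat m\to0$ at infinity.

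This expression is the Fourier transform of a finite signed measure, which has no atoms by Wiener's lemma. If $m_d$ is the atomic part of $m$, it follows that

$$PP''-P'^2+P^2\hat m_d=0.$$

Let $\psi$ be an ID characteristic function with $(\log\psi)''=-\hat m_d$. On a maximal interval where $P\ne0$ we get $P=Ce^{\zeta t}\psi$. The right side never vanishes, so the interval is $\mathbb R$. Since $|P|$ and $|\psi|$ are even, $\zeta$ is imaginary. Thus $P/C$ is the characteristic function of an ID law with finite support. By (F2) there is only one point $y_j$, say $y_0$.

If $k=2$, then $\rho''$ is a nonzero step function of compact support, and $p''$ has at least two jumps. So $k=1$, and $y_0$ is the only kink. The estimate on $|\varphi|$ follows from (A.1), because $\varphi$ has no zeros.

Finally, (A.1) gives $\varphi'/\varphi\to iy_0$. In the last case of the lemma, (F2) gives $\varphi'/\varphi=i\int ye^{ity}\nu(dy)$, whose mean over $[0,R]$ tends to $0$. Hence $y_0=0$. ■

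For a Lipschitz scalar penalty with limiting slopes $-\beta<0<\alpha$, differentiation in the sense of distributions gives

$$\Big(1+\frac{\partial}{\alpha}\Big)\Big(1-\frac{\partial}{\beta}\Big)p=\frac{(\alpha-\rho')(\beta+\rho')+\rho''}{\alpha\beta}\,p. \tag{A.2}$$

The right side is a compactly supported probability measure, with transform $(1-\tau/\alpha)(1+\tau/\beta)L(\tau)$.

In (b) this measure is a multiple of $\delta_0+w(y)\,dy$, where $w=O(\varepsilon)$ uniformly and $w$ is supported in a fixed interval. We take its logarithm by the series familiar from the theory of laws with a dominant atom (see Lindner et al., 2018).

Fix $\kappa>\max(a,b)$. Let $\theta_\infty$ and $\theta_1$ be the $L^\infty$ and $L^1$ norms of $e^{\kappa|y|}w$. If $\theta_1<1$, then

$$\omega=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}w^{*j}\qquad\text{satisfies}\qquad|\omega(y)|\le\frac{\theta_\infty}{1-\theta_1}e^{-\kappa|y|}.$$

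Consequently $\varphi(t)=\exp\int(e^{ity}-1)\nu(y)\,dy$, where

$$\nu(y)=|y|^{-1}e^{-\alpha y_+-\beta y_-}+\omega(y).$$

For $r>0$ we have $e^{-\alpha r}-e^{-\kappa r}\ge(\kappa-\alpha)re^{-\kappa r}$, and similarly for $\beta$. So $\nu(y)\ge e^{-\kappa|y|}/|y|$ whenever

$$\theta_\infty/(1-\theta_1)\le\kappa-\max(\alpha,\beta). \tag{A.3}$$

This holds for small $\varepsilon$. The law is then ID and $\pm1/\kappa$ are admissible, which proves (b).

In (c), $\alpha=\beta=1+\varepsilon$, and $w$ is supported on $[-1,1]$, where

$$w(y)=\tfrac{\varepsilon}{2}\,e^{-|y|-\varepsilon y^2/2}\big[(1-|y|)(2+\varepsilon+\varepsilon|y|)+1\big].$$

Take $\kappa=2$. For $\varepsilon\le1/6$,

$$\theta_\infty\le\tfrac1{36}\max_{0\le r\le1}e^r(10-7r)=\tfrac7{36}e^{3/7}<0.3,\qquad\theta_1<0.6.$$

The left side of (A.3) is below $3/4$ and the right side is at least $5/6$. ■

### Proof of Theorem 2.6

Sufficiency follows from Proposition 2.5. For necessity, we first study $X$ with law in $\mathcal C_n$. Write the facet inequalities of the polytope $S$ as

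$$\ell_i(s)=1-\langle u_i,s\rangle\ge0,\qquad i=1,\dots,f.$$

**Lemma A.3** (Facets).

(a) $W=L\prod_i\ell_i$ is the Laplace transform of a compactly supported distribution.

(b) Let $F$ be the facet with normal $u=u_i$, and let $s_0$ be in its relative interior. As $t\to\infty$, $\rho(y+tu)-t$ decreases to a convex Lipschitz PLQ function $\rho_F(y)$. Tilt $X$ by $s_\varepsilon=s_0-\varepsilon u/|u|^2$ and project onto $u^\perp$. As $\varepsilon\downarrow0$, the resulting laws converge to the law of the penalty $\rho_F-\langle s_0,\cdot\rangle$ on $u^\perp$, whose polytope is $F-s_0$. Moreover, $W(s_0)>0$.

**Proof:** (a) The function $\rho^*$ is $R$-Lipschitz on $S$ for some $R$. So if $s\in\partial\rho(y)$, then $y\in\partial\rho^*(s)$ is within distance $R$ of a point $z$ in the normal cone to $S$ at $s$.

Triangulate the normal fan of $S$ without adding rays. This gives Lipschitz coordinates $\lambda_i\ge0$ with $y=\sum\lambda_i(y)u_i$. If $\lambda_i(y)$ exceeds a suitable constant $C$, then $\lambda_i(z)>0$. In that case $u_i$ is in the normal cone at $s$, so $\langle s,u_i\rangle=1$.

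Thus $(1+\partial_{u_i})p=0$ on the open set $\{\lambda_i>C\}$. These sets cover the complement of a bounded set. Hence $\prod_i(1+\partial_{u_i})p$ has compact support, and its transform is $W$.

(b) By compactness of $S$,

$$\rho(y+tu)-t=\max_{s\in S}\{\langle s,y\rangle-\rho^*(s)-t\ell_i(s)\}\ \downarrow\ \max_{s\in F}\{\langle s,y\rangle-\rho^*(s)\}=\rho_F(y).$$

The limit is the conjugate of a PLQ function with domain $F$. The projected tilt has density on $u^\perp$ proportional to

$$\varepsilon\int_{\mathbb R}e^{-\varepsilon t}\,e^{\langle s_0,y\rangle+t-\rho(y+tu)}\,dt.$$

The part with $t\ge0$ converges to the integrable function $e^{\langle s_0,y\rangle-\rho_F(y)}$ and is dominated by it. The part with $t<0$ has total mass $O(\varepsilon)$, by comparison with a fixed $\varepsilon_0>\varepsilon$. This gives convergence in $L^1$. It also shows that $\ell_i(s_\varepsilon)L(s_\varepsilon)=\varepsilon L(s_\varepsilon)$ has a positive limit. ■

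**Lemma A.4** (Jumps lie on lines). Let $v_1,\dots,v_m$ span the distinct lines $\mathbb Ru_i$. Then $X$ has the law of $\sum_j\xi_jv_j$, with independent scalar ID variables $\xi_j$ without Gaussian part. The transform of $\xi_j$ is

$$L_j(\tau)=W_j(\tau)\Big/\prod_h(1-\tau/h). \tag{A.4}$$

The product runs over the one or two numbers $h$ for which $\langle v_j,s\rangle=h$ is a facet hyperplane. The function $W_j$ is the transform of a compactly supported distribution, and $W_j(h)\ne0$.

**Proof:** For $n=1$ this is Lemma A.3, so let $n\ge2$. Choose real vectors $d_i\perp u_i$, and put

$$D=\prod_{i=1}^f\partial_{d_i}^2,\qquad q(y)=\prod_{i=1}^f\langle d_i,y\rangle^2.$$

Since $D$ annihilates each $\log\ell_i$, (F1) gives, near $0$,

$$D\log W(s)=\Phi(s):=\int q(y)e^{\langle s,y\rangle}\,\nu(dy). \tag{A.5}$$

The left side is meromorphic on $\mathbb C^n$.

*Step 1: $\Phi$ is entire.* Near a regular point of the zero set of $W$, write $W=w^k$ times a nonvanishing function, with $dw\neq0$. If some $\partial_{d_i}w$ vanishes identically on $\{w=0\}$, then $\partial_{d_i}w/w$ is holomorphic, and so is $D\log W$. If no $\partial_{d_i}w$ vanishes at the point, the leading term on approaching it is

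$$D\log W=-(2f-1)!\,k^{1-2f}\prod_i\Big(\frac{\partial_{d_i}W}{W}\Big)^2\,(1+o(1)). \tag{A.6}$$

This is unbounded, and it is negative at nearby real points where $W\neq0$.

The zeros covered by neither case lie in countably many complex submanifolds of dimension at most $n-2$. Each is locally a graph over at most $n-2$ coordinates, so its real points have dimension at most $n-2$. Almost every real ray from $0$ avoids them.

Suppose $\Phi$ has a finite abscissa of convergence on such a ray. By (F3) that point is singular, so (A.6) applies there. This contradicts $\Phi\ge0$. Thus $\Phi$ converges on almost every ray, hence on $\mathbb R^n$ by convexity, and it is entire.

*Step 2: $W$ factors.* Suppose that at some regular zero of $W$, the differential $dw$ is proportional to no $u_i$. We can then choose the $d_i$ with every $\partial_{d_i}w\ne0$, and (A.6) contradicts Step 1. So the tangent hyperplanes of the zero set take finitely many values and are locally constant. The zero set is therefore a locally finite union of hyperplanes $\langle v_j,s\rangle=\zeta$.

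Restrict $W$ to a generic real direction and apply (F5). The genus-one canonical product $V_j$ over the numbers $\zeta$ belonging to $v_j$, with multiplicities, has exponential type. The quotient $W/\prod_jV_j(\langle v_j,s\rangle)$ is entire and has no zeros. By Hadamard's factorization theorem its logarithm is affine on every complex line through $0$, so it is affine.

It follows that $D\log W=0$. By (A.5), $q\nu=0$ for every choice of the $d_i$. At any point off the lines $\mathbb Rv_j$, some such $q$ is positive. Hence $\nu$ is concentrated on these lines, which gives the representation $\sum\xi_jv_j$.

*Step 3: the scalar factors.* Near $0$ write $L_j=e^{P_j}V_j/\prod_h(1-\tau/h)$. Then $\sum_jP_j(\langle v_j,s\rangle)$ is affine. Differentiating along directions that annihilate the other terms, as in the Darmois–Skitovich argument, shows that each $P_j$ is a real polynomial.

By the minimum modulus theorem (Boas, 1954, Chapter 2), $\big|\log|V_j(\tau)|\big|=O(|\tau|^{3/2})$ on a sequence of circles with radii tending to infinity. With (F1), this gives $\operatorname{Re}P_j(\sigma+it)=o(t^2)$ along a sequence $t\to\infty$, for every small real $\sigma$. The coefficient $-P_j''(\sigma)/2$ of $t^2$ must therefore vanish, so $P_j$ is affine.

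Now $W_j=e^{P_j}V_j$ has exponential type. It grows polynomially on the imaginary axis, where $|L_j|\le1$, so (F5) applies. Lemma A.3(b) gives $W_j(h)\neq0$. ■

By (A.4), the law of $\xi_j$ has an exactly exponential tail on each side where $L_j$ has a pole, and is bounded on a side without a pole. We call $\xi_j$ *one-sided* or *two-sided* accordingly. We call it *pure* if it is a nonconstant affine function of an exponential variable.

For $n\ge2$, apply Lemma A.3(b) at a facet normal to $v_i$. The limit is ID, so it belongs to $\mathcal C_{n-1}$. It is the law of

$$\sum_{j\ne i}\tilde\xi_j\,\pi v_j,$$

where $\pi$ is projection along $v_i$ and $\tilde\xi_j$ is a tilt of $\xi_j$. We call this operation *contracting* $v_i$. By uniqueness of the Lévy measure, the lines of the new law are the $\mathbb R\pi v_j$. Its scalar variables are, up to shifts, sums of multiples of the $\tilde\xi_j$ over classes of parallel projections. Contraction can be iterated.

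Define the *weight* $r_j$ as the number of poles of $L_j$ minus its number of real zeros, counted with multiplicity. Let $\nu_j$ be the Lévy measure of $\xi_j$, and put

$$K_j(\sigma)=\int(1-e^{-\sigma|y|})\,\nu_j(dy).$$

**Lemma A.5** (Weights). The weights are nonnegative integers, and $K_j(\sigma)=r_j\log\sigma+O(1)$ as $\sigma\to\infty$. Weights add when lines merge under contraction. For $n=1$ the weight is $2$. For $n=2$ there are either two lines of weight $2$ or three lines of weight $1$.

**Proof:** For $n=1$, (A.2) shows that $W$ has no real zeros, so the weight is $2$. Lemma A.2 gives

$$\int(1-\cos ty)\,\nu(dy)=\log(1+t^2)+O(1).$$

Averaging in $t$ against the Cauchy law of scale $\sigma$ gives $K(\sigma)=2\log\sigma+O(1)$.

Proceed by induction on $n$. The count of poles minus real zeros is additive over independent sums, and is unchanged by tilting and scaling. Each $\xi_j$ appears in some contraction, so its weight is finite.

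If an independent sum of ID variables has $K=r\log\sigma+O(1)$, then each summand satisfies $K(c\sigma)-K(\sigma)=O(1)$ for fixed $c>0$, because the integrand has constant sign. Each summand also has $K=O(\log\sigma)$, which implies $\int_{|y|\le1}|y|\,\nu(dy)<\infty$. Hence scaling and tilting change its $K$ by $O(1)$.

Put $\delta_j=K_j-r_j\log\sigma$. Contracting $v_i$ gives $\sum_{j\ne i}\delta_j=O(1)$ for every $i$. Since $m\ge2$, each $\delta_j$ is $O(1)$. As $K_j\ge0$, we get $r_j\ge0$.

For $n=2$ we have $\sum_{j\ne i}r_j=2$ for every $i$. So all weights equal one integer $r$, and $(m-1)r=2$. ■

**Lemma A.6** (Three lines). If $n=2$ and $m=3$, at least two of the scalar variables are pure.

**Proof:** Choose coordinates and scalings so that $X=(\xi_1-\xi_0,\ \xi_2-\xi_0)$. Then

$$L=L_0(s_0)L_1(s_1)L_2(s_2),\qquad s_0+s_1+s_2=0.$$

All weights are $1$. So $L_j$ has one real zero if $\xi_j$ is two-sided, and none otherwise.

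*At most one variable is two-sided.* Suppose $L_0$ and $L_1$ have poles $l_i<0<h_i$. Changing all signs if necessary, let $L_2$ have a pole $h_2>0$. Since $s_2=h_2$ defines an edge of $S$, we have $h_2<-l_0-l_1$.

Contraction at the edge $s_0=l_0$ shows that $L_1(s_1)L_2(-l_0-s_1)$ has poles only at the endpoints of that edge. The point $s_1=l_1$ is outside the edge, so $L_2(-l_0-l_1)=0$. Hence $\xi_2$ is two-sided. The same argument with signs reversed gives a second real zero, $-h_0-h_1$, which is impossible.

We may therefore take $\xi_1,\xi_2$ one-sided. Their difference has full support, since $p>0$, so they are bounded on the same side. Normalize both supports to have minimum $0$, and call the poles $h_1,h_2>0$.

Let $\mu_j$ be the law of $\xi_j$. For $i=1,2$, let $f_i$ be the multiple of $e^{h_it}\mu_i$ that has density $1$ for large $t$. Put $b_i=\max\operatorname{supp}f_i'\ge0$. By (F2) and Lemma A.5, $\mu_i(\{0\})=\lim e^{-K_i(\sigma)}=0$. So $b_i=0$ implies that $\xi_i$ is pure.

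Let $f_0$ be a positive multiple of $e^{-(h_1+h_2)t}\mu_0$. Reading convolutions in the sense of distributions, we have

$$F(x,y):=\int f_1(x+t)f_2(y+t)\,f_0(dt)\ \propto\ e^{h_1x+h_2y}p(x,y).$$

Thus $-\log F$ is convex, Lipschitz and PLQ.

*Case 1: $\xi_0$ is two-sided.* Let $l_0<0$ be its negative pole. Since $s_0=l_0$ defines an edge, $\beta=h_1+h_2+l_0$ is positive. Far to the left, $f_0=Ce^{-\beta t}dt$ with $C>0$. So $\tilde f=f_0-Ce^{-\beta t}dt$ is a nonzero finite signed measure, and its support has a minimum $c$. Put

$$G(x,y)=C\int f_1(x+t)f_2(y+t)e^{-\beta t}\,dt.$$

The difference $F-G$ is constant when $x$ and $y$ are both large, and $G(x+R,y+R)=e^{\beta R}G(x,y)$. Hence

$$G(x,y)=\lim_{R\to\infty}e^{-\beta R}F(x+R,y+R).$$

By Lemma A.3(b), $-\log G$ is convex and PLQ.

The derivative $\partial_yG$ is $e^{\beta x}$ times a function of $y-x$, whose support has maximum $b_2$ by (F4). Log-concavity then gives $\partial_yG>0$ almost everywhere on $\{y<x+b_2\}$. On the other hand, for $y>b_2-c$,

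$$F-G=A(x):=\int f_1(x+t)\,\tilde f(dt).$$

So $\partial_yF=\partial_yG>0$ almost everywhere on $\{b_2-c<y<x+b_2\}$.

On an open piece of this region, write $F=e^{-Q}$ and $G=e^{-\tilde Q}$ with $Q,\tilde Q$ quadratic. Then $e^{\tilde Q-Q}=\partial_y\tilde Q/\partial_yQ$ is rational. So $\tilde Q-Q$ is constant, the ratio is $1$, and $F=G$.

Thus $A=0$ on $(-c,\infty)$. But (F4) gives $\max\operatorname{supp}A'=b_1-c$. Hence $b_1=0$, and by symmetry $b_2=0$.

*Case 2: all three variables are one-sided.* They are bounded on the same side, so we normalize $\min\operatorname{supp}\mu_0=0$ and give $f_0$ mass $1$. By symmetry among the three variables, it suffices to rule out $b_1,b_2>0$.

Put $g_i(x)=1-f_i(b_i-x)$, whose support has minimum $0$. Then

$$e^{-\psi(x,y)}:=F(b_1-x,b_2-y)=1-A_1(x)-A_2(y)+C(x,y),$$

where $A_i=g_i*f_0$, and $C=\int g_1(x-t)g_2(y-t)f_0(dt)$ is supported in the positive quadrant.

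For $y<0$ we have $\psi(x,y)=\psi_1(x):=-\log(1-A_1(x))$. This convex PLQ function vanishes for $x\le0$, and by (F4) it is positive for $x>0$. Up to an exponential factor, $1-A_1(b_1-x)$ is the density of a tilt of $\xi_1$ minus an independent tilt of $\xi_0$. By Lemma A.2, the only kink of $\psi_1$ is at $b_1>0$. Therefore $\psi_1(x)=\alpha_1x_+^2$ near $0$, with $\alpha_1>0$. The same holds for $\psi_2=-\log(1-A_2)$.

The directional derivative of $\psi$ at $0$ is sublinear and vanishes on both axes, so it is zero. Since $\psi$ is PLQ, it is positively homogeneous of degree two near $0$. Hence the bounded function

$$C=e^{-\psi}-e^{-\psi_1}-e^{-\psi_2}+1$$

equals a homogeneous function of degree two plus $O(|(x,y)|^4)$ near $0$. Let hats now denote Laplace transforms with kernel $e^{-\sigma x}$ in each variable. For some real $c_0$,

$$\hat C(\sigma,\sigma)=c_0\sigma^{-4}+O(\sigma^{-6}).$$

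However, $\hat A_i(\sigma)\asymp\sigma^{-3}$, and $\hat f_0(\sigma)\asymp\sigma^{-1}$ by (F2) and Lemma A.5. The definition of $C$ gives

$$\hat C(\sigma,\sigma)=\hat g_1(\sigma)\hat g_2(\sigma)\hat f_0(2\sigma)=\hat A_1(\sigma)\hat A_2(\sigma)\frac{\hat f_0(2\sigma)}{\hat f_0(\sigma)^2}\asymp\sigma^{-5}.$$

This is a contradiction whether or not $c_0=0$. ■

**Completion of the proof.** We use induction on $n\ge2$. By Lemma A.1 we may assume that the law of $X$ is in $\mathcal C_n$. Call a line *essential* if its weight is positive.

The essential lines span $\mathbb R^n$. Otherwise we could contract lines spanning a hyperplane that contains them, and obtain a scalar law of weight $0$. Take essential $v_1,\dots,v_n$ as a basis. Contracting all of them except $v_a$ shows that the lines with nonzero $a$th coordinate have total weight $2$.

Join indices $a$ and $b$ if some line has both coordinates nonzero. If this graph is disconnected, $X$ splits into independent blocks. Then $\rho$ is a direct sum of divisible penalties and induction applies. So assume that the graph is connected.

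For adjacent $a,b$, contraction onto these two coordinates has three lines, each of weight $1$. Hence $r_a=r_b=1$, and some essential line has both coordinates nonzero. For each $a$, exactly one essential line other than $v_a$ has a nonzero $a$th coordinate. By connectedness it is the same line $v_0$ for all $a$.

The essential lines are thus $v_0,\dots,v_n$, each of weight $1$. After rescaling we identify them with the coordinate vectors $e_0,\dots,e_n$ in $\mathbb R^{n+1}/\mathbb R\mathbf 1$. We establish three properties.

1. *At most one essential variable is not pure.* Contract all essential lines except any three. By Lemma A.6, two of the three resulting variables are pure. Suppose the one containing $\xi_a$ is pure. Then $\xi_a$ is one-sided, so $r_a=1$ excludes real zeros of $L_a$. Non-real zeros are also excluded, since all poles are real and cannot cancel them. By (A.4) and Hadamard's theorem, $\xi_a$ is pure. Relabel so that $\xi_1,\dots,\xi_n$ are pure.

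2. *Every other line is spanned by an indicator vector $\mathbf 1_A$, with $0\notin A$ and $|A|\ge2$.* A vector with three distinct coordinate values would give a fourth line on contraction onto those three indices. So each vector takes only two values, and subtracting a multiple of $\mathbf 1$ gives the claim.

3. *These sets are laminar.* Otherwise, after relabeling, $1\in A\cap B$, $2\in A\setminus B$ and $3\in B\setminus A$. Contract the $e_a$ with $a\ge4$, and then $\mathbf 1_A$. In the coordinates $(y_1-y_2,\ y_3-y_0)$, the vectors $e_1,e_2,e_3,\mathbf 1_B$ become $(1,0),(-1,0),(0,1),(1,1)$. This gives three lines, one of weight at least $2$, contrary to Lemma A.5.

Choose a minimal member among these sets and $\{1,\dots,n\}$, and take distinct $a,b$ in it. By laminarity, every line other than $e_a,e_b$ lies in the hyperplane $V=\{y_a=y_b\}$.

The variable $\xi_a-\xi_b$ has full support, so the pure variables $\xi_a,\xi_b$ are bounded on the same side. After a translation and a common rescaling,

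$$X=Y+T_1e_a+T_2e_b,$$

with independent summands, where $Y\in V$ is ID and $T_1,T_2$ are exponentials with rates $\lambda$ and $1-\lambda$.

Put $u=e_a+e_b\in V\setminus\{0\}$, $Z=T_1-T_2$ and $X'=Y+\min(T_1,T_2)u$. Then $X'$ is ID, it is independent of $Z$, and

$$X=(X'+Z_+u)-Ze_b.$$

The density of $X'$ is therefore proportional to the restriction of $p$ to $V$. So $\rho|_V$ is a divisible penalty, $u$ is admissible for it, and $\rho$ is its branching in the coordinates $(y,z)\mapsto y-ze_b$. Induction completes the proof. ■

### Proof of Corollary 2.8

The ingredients of a direct sum or a branching are restrictions of the result. So a piecewise linear divisible penalty is built from piecewise linear scalar ones. By Theorem 2.3 these are the asymmetric Laplace penalties, which are (2.3) with $|I|=2$.

We show inductively that the construction preserves the form (2.3), together with the following description of $\nu$. It has density $e^{-\alpha_ar}/r$ on each ray $\{re_a\}$, and its remaining mass is finite and lies on the rays of $\mathbf 1_A$ for nonmaximal $A\in\mathcal A$. Direct sums clearly preserve this.

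By this description, the admissible vectors are exactly $e_a/\beta$ with $\beta\ge\alpha_a$. Up to a linear change, branching along such a vector replaces $a$ by two indices $a',a''$, replaces $y_a$ by $\mu=\min(y_{a'},y_{a''})$, and adds

$$\lambda\beta(y_{a'}-\mu)+(1-\lambda)\beta(y_{a''}-\mu).$$

The result is (2.3) with $c_{\{a',a''\}}=\beta-\alpha_a$, where the new set is omitted if this number is zero. The old numbers $\alpha_A$ are unchanged, and $\alpha_{\{a',a''\}}=\alpha_a$. The description of $\nu$ follows from (2.2).

Conversely, merging two elements of a minimal set of $\mathcal A$ undoes such a step, unless that set is maximal and has size two. Repeating this reduces any function (2.3) to a direct sum of asymmetric Laplace penalties. ■

### Proof of Theorem 3.2

The transforms satisfy $L_{t'}=L_t^{t'/t}$, so they have the same domain $\operatorname{int}S$. Suppose $\Lambda$ is not Gaussian. By Lemma A.1, each of the two laws is, in suitable coordinates, a product of a Gaussian law and a law in some $\mathcal C_k$ with $k\ge1$.

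By Lemma A.3, near a relative interior point of a facet of $S$ both transforms are of exact order $1/\operatorname{dist}(s,\partial S)$. This forces $t'/t=1$, a contradiction. ■
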